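# A short derivation of the mean squared error and normal limit of a kernel estimator in the oriented cylinder model

Claude

*Autonomous unpublished manuscript*

## Abstract

Jongbloed, McGarrity and Sietsma (2021, Theorem 3.3) give the pointwise mean squared error and the normal limit of a kernel estimator for the distribution of the squared radius or volume of oriented cylinders. We derive both from one second moment formula, obtained by integrating first over the position of the cut in a single cylinder. As in the original, the target is twice continuously differentiable at the point considered, the variance function is bounded and the mean observed height is finite. Right continuity of the variance function and smoothness of the kernel are not needed. The printed statement requires two corrections. Its normal limit needs a bandwidth restriction, which the intended order $n^{-1/4}$ satisfies. For the volume, its $O(n^{-1})$ remainder needs an integrability condition, which we determine exactly and show can fail.

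**Keywords** Wicksell's problem · Kernel smoothing · Lindeberg condition · Stereology

**Mathematics Subject Classification** 62G05 · 62G20

## 1 Introduction

Wicksell (1925) asked how the size distribution of spheres in an opaque body can be recovered from the circles seen on a planar section. For the distribution function at a point, the problem has the unusual rate $\sqrt{\ln n/n}$. Groeneboom and Jongbloed (1995) showed that an isotonic estimator attains this rate, and Golubev and Levit (1998) proved that suitable kernel estimators are efficient over Hölder classes. Motivated by banded steel, McGarrity et al. (2014) replaced the spheres by parallel cylinders of random radius and height.

Jongbloed et al. (2021) introduced kernel smoothing in the cylinder model. Their main result on distribution functions, Theorem 3.3, expands the mean squared error (MSE) and gives a normal limit, for the squared radius and for the volume. The only proof known to us is the original one. It derives a convolution representation for each of the two quantities and finds the tail behavior of the transformed kernel. It then splits the variance integral into three ranges, using two auxiliary parameters, and approximates the variance function locally. For normality it refers to a central limit theorem for i.i.d. variables of infinite variance, without verifying conditions for summands that change with the bandwidth.

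In this paper we evaluate the main term instead of approximating it locally. The squared summand of the estimator can be replaced by a truncated reciprocal at a bounded cost in expectation. For one fixed cylinder, the integral of that reciprocal over all cuts is an explicit logarithm. The resulting formula yields both the variance and Lindeberg's condition, and it treats squared radius and volume together.

Several ingredients come from earlier work. The Taylor expansion of the bias and the two-sided bound on the smoothed kernel are (10) and (14) of Jongbloed et al. (2021). For spheres, a logarithmic second moment formula corresponding to a rectangular kernel is Lemma 3 of Groeneboom and Jongbloed (1995). Sen and Woodroofe (2012) combine that formula with the Lindeberg–Feller theorem, and the truncated reciprocal occurs in their condition (2.4). Starting from the particles rather than their profiles is also the viewpoint of Heinrich (2007), who studies the unsmoothed estimator for spheres.

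Section 2 recalls the model and Sect. 3 contains the whole proof. Read literally, the original theorem is false in two respects, so it is a corrected statement that we prove. Section 4 compares the two statements and shows that both corrections are necessary.

## 2 The cylinder model

Write $a(u)=u^{-1/2}$ for $u>0$ and $a(u)=0$ for $u\le 0$. Further, $u_+=\max(u,0)$, $\ln^+u=\ln\max(u,1)$ and $E[U;A]=E[U1_A]$.

The squared radius $X$ and height $H$ of a cylinder have a joint density $f$ on $(0,\infty)^2$, with $E_f\sqrt X<\infty$. A cut parallel to the axes shows rectangles of squared half-width $Z$ and height $H$. The observations $(Z_i,H_i)$, $1\le i\le n$, are independent with density

$$
g(z,h)=c\int_0^\infty a(x-z)f(x,h)\,dx,\qquad c=\frac1{2E_f\sqrt X}. \tag{1}
$$

This relation, from McGarrity et al. (2014), is our definition of the model.

The quantity of interest is $T=WX$, where $W=w(H)$ and

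$$
w(h)=1\quad\text{(squared radius)},\qquad w(h)=\pi h\quad\text{(volume)}.
$$

Three identities follow from (1) by Tonelli's theorem. Since $\int_0^\infty a(x-z)\,dz=2\sqrt x$,

$$
E_g[W^j]=2c\,E_f[W^j\sqrt X],\qquad j=1,2. \tag{2}
$$

Since $\int a(z-u)a(x-z)\,dz=\pi 1_{[x>u]}$, the function to be estimated satisfies

$$
N(s):=E_g[a(Z-s/W)]=\pi c\,P_f(T>s),\qquad s\ge0. \tag{3}
$$

Since $a(X-y/W)=\sqrt W a(T-y)$, we have for $y,M\ge0$

$$
\tau_M(y):=\int_{\{h:\,w(h)>M\}}g\Big(\frac{y}{w(h)},h\Big)\,dh=c\,E_f\big[\sqrt W a(T-y);\,W>M\big]. \tag{4}
$$

The *variance function* $\tau=\tau_0$ is the function $\tau_q$ of Jongbloed et al. (2021). Clearly $0\le\tau_M\le\tau$.

## 3 Asymptotics of the kernel estimator of $N$

Fix $t>0$ and a bounded symmetric probability density $K$ supported on $[-1,1]$. For a bandwidth $0<b<\min(t,1)$, put $L=\ln(1/b)$. Smoothing the unbiased estimator $N_n(s)=n^{-1}\sum_i a(Z_i-s/W_i)$ gives

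$$
\tilde N_n(t)=\int K(v)N_n(t-bv)\,dv .
$$

This is the average of $n$ independent copies of

$$
\xi_b=\sqrt W\,k_b(WZ-t),\qquad\text{where}\quad k_b(y)=\int K(v)\,a(y+bv)\,dv .
$$

The integral of $a$ over an interval of length $2b$ is at most $2\sqrt{2b}$. Hence

$$
k_b^2\le C/b,\qquad C=8\|K\|_\infty^2\ge 2. \tag{5}
$$

**Condition 3.1** $N$ has a second derivative near $t$ that is continuous at $t$, the function $\tau$ is bounded, and $E_g[W]<\infty$.

Under this condition, Taylor's formula and the symmetry of $K$ give, as $b\to0$,

$$
E_g[\xi_b]=\int K(v)N(t-bv)\,dv=N(t)+\tfrac12b^2N''(t)\int v^2K(v)\,dv+o(b^2). \tag{6}
$$

The second moment will be expressed through three variables attached to the cylinder:

$$
S=T-t,\qquad D=c\sqrt W a(S),\qquad \Lambda=\ln^+(1/S).
$$

Here $S\neq0$ almost surely, and $D$ and $\Lambda$ vanish when $S<0$. By (4), $E_f[D]=\tau(t)$.

**Lemma 3.2** *Under Condition 3.1, uniformly in $b$ and in $M\ge0$,*

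$$
E_g[\xi_b^2;\,W>M]=E_f[D\,(L-\Lambda)_+;\,W>M]+O(1). \tag{7}
$$

**Proof** Compare $k_b(y)^2$ with $y^{-1}1_{[y>b]}$. Both vanish for $y\le-b$, and both lie in $[0,C/b]$. For $y>2b$, both lie between $(y+b)^{-1}$ and $(y-b)^{-1}$, because $k_b(y)$ is an average of $a$ over $[y-b,y+b]$. Therefore

$$
\int\big|k_b(y)^2-y^{-1}1_{[y>b]}\big|\,dy\le3C+\int_{2b}^\infty\Big(\frac1{y-b}-\frac1{y+b}\Big)dy=3C+\ln3 .
$$

Substituting $y=w(h)z-t$, then using this bound together with $\tau_M\le\|\tau\|_\infty$, and finally (4), we get

$$
\begin{aligned}
E_g[\xi_b^2;\,W>M]&=\int_{-b}^\infty k_b(y)^2\,\tau_M(t+y)\,dy=\int_b^\infty\frac{\tau_M(t+y)}y\,dy+O(1)\\
&=c\,E_f\Big[\sqrt W\int_b^\infty\frac{a(S-y)}y\,dy;\ W>M\Big]+O(1).
\end{aligned}
$$

The inner integral is zero for $S\le b$. For $S>b$, the substitution $u=\sqrt{S-y}$ gives

$$
\int_b^S\frac{dy}{y\sqrt{S-y}}=\frac1{\sqrt S}\ln\frac{(\sqrt S+\sqrt{S-b})^2}{b}.
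$$

In both cases it equals $a(S)\{\ln^+(S/b)+\theta\}$ with $0\le\theta\le\ln4$. For $S>0$ we have $\ln^+(S/b)=(L-\Lambda)_++\ln^+S$. This proves (7), because $E_f[D\theta]\le\tau(t)\ln 4$ and, by (2),

$$
E_f[D\ln^+S]\le E_f[DS]\le c\,E_f\sqrt{WT}=\tfrac12E_g[W]<\infty. \qquad\square
$$

To state the theorem, define

$$
\rho(b)=E_f[D\min(\Lambda,L)].
$$

**Theorem 3.3** *Assume Condition 3.1 and let $b=b_n\to0$. The following hold for the squared radius and for the volume.*

*(i) We have $\rho(b_n)=o(\ln b_n^{-1})$ and*

$$
\operatorname{MSE}(\tilde N_n(t))=\frac14b_n^4N''(t)^2\Big(\int v^2K(v)\,dv\Big)^2+\frac{\tau(t)\ln b_n^{-1}-\rho(b_n)}n+O(n^{-1})+o(b_n^4). \tag{8}
$$

*(ii) The sequence $\rho(b_n)$ is bounded if and only if $E_f[D\Lambda]<\infty$, in which case it can be deleted from (8). This is always so for the squared radius. For the volume, $E_g[H^2]<\infty$ suffices.*

*(iii) If $\ln b_n^{-1}/\ln n\to\gamma$, $nb_n^4=o(\ln n)$ and $nb_n\ln n\to\infty$, then*

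$$
\sqrt{\frac n{\ln n}}\,\big(\tilde N_n(t)-N(t)\big)\to^D\mathcal N\big(0,\gamma\,\tau(t)\big).
$$

*In particular, the limit is $\mathcal N(0,\tau(t)/4)$ whenever $b_n$ is of exact order $n^{-1/4}$.*

**Proof** (i) Take $M=0$ in (7) and use $(L-\Lambda)_+=L-\min(\Lambda,L)$. Since $E_g[\xi_b]$ is bounded,

$$
\operatorname{Var}(\xi_b)=\tau(t)L-\rho(b)+O(1). \tag{9}
$$

Dividing by $n$ and adding the squared bias from (6) gives (8). By dominated convergence, $\rho(b)/L=E_f[D\min(\Lambda/L,1)]\to0$.

(ii) By monotone convergence, $\rho(b)\uparrow E_f[D\Lambda]$ as $b\downarrow0$. In both cases mentioned, $E_g[W^2]<\infty$. Using $xy\le x^3+y^{3/2}$ for $x,y\ge0$, and $WX>t$ on $\{S>0\}$, we obtain

$$
D\Lambda/c\le W^2\sqrt{X/t}+S^{-3/4}|\ln S|^{3/2}\,1_{[0<S<1]} .
$$

The first term has finite mean by (2). So does the second, because $S$ has a bounded density near zero by (3) and Condition 3.1.

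(iii) We use the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27). It states that a sum of $n$ independent copies of a centered variable $\eta_n$ converges in law to $\mathcal N(0,\sigma^2)$ if $nE[\eta_n^2]\to\sigma^2\ge0$ and $nE[\eta_n^2;|\eta_n|>\epsilon]\to0$ for every $\epsilon>0$.

Take $\eta_n=(\xi_b-E_g[\xi_b])/\sqrt{n\ln n}$. By (9) and (i), $nE[\eta_n^2]\to\gamma\tau(t)$. The variable $\xi_b$ is nonnegative with bounded mean. So for large $n$, on the event $|\eta_n|>\epsilon$,

$$
\epsilon^2n\ln n<\eta_n^2\,n\ln n\le\xi_b^2\le CW/b_n,
$$

the last step by (5). On that event, therefore, $W>M_n:=\epsilon^2nb_n\ln n/C$, and $M_n\to\infty$. By (7) and the integrability of $D$,

$$
nE[\eta_n^2;|\eta_n|>\epsilon]\le\frac{E_g[\xi_b^2;\,W>M_n]}{\ln n}\le\frac{L\,E_f[D;\,W>M_n]+O(1)}{\ln n}\to0 .
$$

Finally, by (6) the rescaled bias is $O(b_n^2\sqrt{n/\ln n})=o(1)$. $\square$

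## 4 Comparison with the original statement

Jongbloed et al. (2021) assume everything used above. In addition, they require $K$ to be continuously differentiable and $\tau$ to be right continuous at $t$. They assert (8) without the term $\rho(b_n)$, and the limit $\mathcal N(0,\tau(t)/4)$.

Their statement requires only $b_n\downarrow0$, although the text following it shows that the normal limit is meant for the order $n^{-1/4}$. Part (iii) proves it for that order, for both quantities and with no further assumption. Some restriction is unavoidable, since by the same part $b_n=n^{-1/2}$ gives the limiting variance $\tau(t)/2$.

For the squared radius, parts (i) and (ii) give their MSE expansion exactly as printed, for every $b_n\to0$. For the volume, the printed expansion holds for all such sequences if and only if $E_f[D\Lambda]<\infty$; for necessity, take $b_n=n^{-1/4}$ in (8). The following example shows that their assumptions do not imply this condition.

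**Example 4.1** Let $t=1$. Put $r(s)=s^{-1/2}(\ln s)^{-2}$ for $0<s\le e^{-4}$. Let $r$ equal $r_0=r(e^{-4})$ on the rest of $(-1,1)$, and zero on $[1,\infty)$. Then $r$ is nonincreasing and right continuous on $(0,\infty)$. Take independent variables $T$, uniform on $(0,2)$, and $U$, uniform on $(\frac12,\frac32)$, and set

$$
W=U^2r(T-1)^2,\qquad H=W/\pi,\qquad X=T/W .
$$

The pair $(X,H)$ has a density, $X$ is bounded, and the volume is $T$. By (3), $N$ is linear near $1$. By (2), $E_g[W]=2cE_f\sqrt{WT}$, which is finite because $r$ is integrable. By (4),

$$
\tau(1+y)=\frac c2\int_{-1}^1r(s)a(s-y)\,ds=\frac c2\int_0^\infty\frac{r(y+u)}{\sqrt u}\,du,\qquad y\ge-1 .
$$

Thus $\tau(1)<\infty$, and the second integral shows that $\tau(1+y)$ is nonincreasing in $y\ge0$ and tends to $\tau(1)$ as $y\downarrow0$. For $y<0$, splitting the first integral at $s=0$ gives $\tau(1+y)\le cr_0+\tau(1)$. So $\tau$ is bounded and right continuous at $1$, and all the original assumptions on the model hold. However, for $b<e^{-4}$,

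$$
\rho(b)\ge\frac c2\int_b^{e^{-4}}\frac{ds}{s\ln(1/s)}=\frac c2\big(\ln\ln b^{-1}-\ln4\big).
$$

With $b_n=n^{-1/4}$, the error in the printed expansion is therefore at least of order $n^{-1}\ln\ln n$. Its leading term remains correct, by part (i).

## 5 Discussion

Formula (7) explains why continuity of $\tau$ plays no role. To first order, each cylinder contributes its weight $D$ times $\ln b^{-1}$ to the second moment, and these weights have mean $\tau(t)$. Integrability of $D$ then gives both the leading variance term and the negligibility of very tall cylinders that Lindeberg's condition requires. The correction $\rho$ measures the shortfall from cylinders whose size only just exceeds $t$.

The argument is specific to the logarithmic regime. For the density estimator in Sect. 4 of Jongbloed et al. (2021), the squared kernel is integrable and no logarithm arises. That estimator has not been considered here.
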